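# Convergence of Adaptive Peak Pricing Is Undecidable for Users with Finite Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive pricing steers electricity users toward the social optimum by averaging past marginal system costs. We ask how far its convergence guarantee extends to users who choose optimally from finite menus, assuming the social optimum is the unique best response to its own marginal cost. For positive definite quadratic system costs, the guarantee survives. With 24 or more periods, it fails for LogSumExp peak pricing and for every cost $\sum_t c(z_t)$ with $c$ differentiable, strictly convex and not quadratic. Given a two-counter machine and a vanishing upper bound on the step sizes, we construct one user for which the prices, started flat, converge if and only if the machine halts. The same user works for every tie-breaking rule and all nonsummable step sizes under the bound. In particular, for peak pricing with steps $1/k$, convergence is undecidable and the number of rounds has no computable bound.

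## I. Introduction

We consider an operator who coordinates electricity users by broadcasting prices. In the mechanism of Li, Motoki and Zhang [1], adapted from [2], the operator observes the total load and moves the price a small step toward the marginal system cost of that load. No model of the users is needed.

With several time periods, [1] proves stability in two settings. Either the system cost is quadratic and demand is decreasing in price, or the system cost is strictly convex and the users have smooth, strictly convex costs. Later work allows nonsmooth network costs [3] or users who learn in a game [4]. All of these results assume that each price has a unique response.

An appliance with finitely many settings has a finite menu of schedules. Its demand is decreasing and its response is unique at almost every price, but some prices produce ties. It is suggested in [1] that consistent tie-breaking would restore convergence in such cases. We examine this under a favorable assumption: an equilibrium price exists, and there is no tie at that price.

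In this paper, we show that the answer depends sharply on the system cost. For quadratic costs, the argument of [1] still gives convergence. For peak pricing, and for every nonquadratic, differentiable, strictly convex cost charged identically in each period, one user can make a 24-period price vector simulate any two-counter machine. Within this family of costs, the quadratic hypothesis therefore cannot be relaxed. For peak pricing, no decidable condition on the menu characterizes convergence either.

The closest earlier results are of two kinds. First, the update is a generalized conditional gradient method [5] applied to the dual problem, and Nesterov [6] showed that conditional gradient steps can stall on a nonsmooth objective. The bare possibility of failure is thus to be expected. Second, piecewise affine systems can simulate machines [7], and their stability is undecidable [8]. Andrade, Frongillo and Piliouras [9] proved that continuous-time replicator dynamics are Turing complete. For the discretized algorithm they obtain bounded simulations, with a step size that depends on the length of the computation.

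Here the system cost is fixed in advance, demand must be decreasing, and the exact step sizes are unknown to the construction. We borrow the affine encoding of machines from [7], clocked register updates from [10], and error bounds from interval arithmetic [11]. The new ingredient is a menu that turns any nonlinearity of the marginal cost into an arbitrary program of comparisons whose errors are one-sided. Such a program can bound its own discretization error, and restart when that error grows too large.

Section II describes the model and Section III gives the results. Section IV contains a small example and a remedy, and Section V concludes.

## II. Problem Formulation and Pricing Updates

### A. Global Optimization Problem

There are $N$ users and $T$ periods. User $i$ chooses a schedule $\mathbf x_i$ from a finite menu $\mathcal X_i\subset\mathbb R^T$ at cost $f_i(\mathbf x_i)$. With total load $\mathbf z=\sum_i\mathbf x_i$, the operator wants to minimize
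$$W(\mathbf x)=\sum_i f_i(\mathbf x_i)+g(\mathbf z),$$
where $g$ is convex and differentiable. Our lower bounds cover the following costs.

**Assumption 1.** One of the following holds.

1. *Peak pricing:* $g(\mathbf z)=\frac{\lambda}{\alpha}\log\sum_t e^{\alpha z_t}$ with $\lambda,\alpha>0$.
2. *Nonquadratic generation cost:* $g(\mathbf z)=\sum_t c(z_t)$, where $c:(0,\infty)\to\mathbb R$ is differentiable, strictly convex and not a quadratic polynomial.

In both cases
$$\nabla g(\mathbf z)_t=\phi(z_t)\Big/\Lambda\Big(\sum_s\phi(z_s)\Big),\tag{1}$$
where $\phi$ is continuous, strictly increasing and not affine. In the first case, $\phi(z)=e^{\alpha z}$ and $\Lambda(Z)=Z/\lambda$. In the second, $\phi=c'$ and $\Lambda=1$.

### B. User's Optimization Problem

At price $\mathbf p$, user $i$ picks any minimizer of $f_i(\mathbf x_i)+\mathbf p^\top\mathbf x_i$ over $\mathcal X_i$. Ties may be broken by any rule.

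**Definition 1.** A pair $(\mathbf p^*,\mathbf x^*)$ with total load $\mathbf z^*$ is a *strict equilibrium* if $\mathbf p^*=\nabla g(\mathbf z^*)$ and each $\mathbf x_i^*$ is the unique response to $\mathbf p^*$.

By the tangent inequality for $g$, such an $\mathbf x^*$ is the unique minimizer of $W$, as in [1]. It is also the unique response to all prices near $\mathbf p^*$. If $\mathbf z$ is a total response to $\mathbf p$, adding the users' optimality inequalities gives
$$(\mathbf z-\mathbf z^*)^\top(\mathbf p-\mathbf p^*)\le0.\tag{2}$$

### C. Price Update

From here on, $\mathbf x_k$ and $\mathbf z_k$ denote the response and total load in round $k$. The update of [1] is
$$\mathbf p_{k+1}=(1-\beta_k)\mathbf p_k+\beta_k\nabla g(\mathbf z_k).\tag{3}$$

An *envelope* is a nonincreasing positive sequence $\bar\beta_k\to0$ with $\bar\beta_1\le1$ and $\bar\beta_2<1$. Step sizes are *admissible* for it if $0<\beta_k\le\bar\beta_k$ and $\sum_k\beta_k=\infty$. They may be chosen adaptively. The choice $1/k$ is admissible for some envelope, as is every vanishing nonsummable sequence in $(0,1)$. A price is *flat* if all its entries are equal.

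## III. Theoretical Results

We first record the cases in which the analysis of [1] carries over, and then treat the costs in Assumption 1.

### A. Single Time-Period and Quadratic Cases

**Theorem 1.** *Suppose a strict equilibrium exists, and either $T=1$ or $g$ is quadratic with positive definite Hessian $\mathbf B$. For all admissible step sizes, $\mathbf p_k\to\mathbf p^*$ and $\mathbf x_k=\mathbf x^*$ for all large $k$.*

*Proof.* We use the quadratic Lyapunov function of [1]. Work in the inner product defined by $\mathbf B^{-1}$, or the usual one if $T=1$. In either case (2) gives $\langle\nabla g(\mathbf z_k)-\mathbf p^*,\mathbf p_k-\mathbf p^*\rangle\le0$. Let $D$ bound $\|\nabla g(\mathbf z)-\mathbf p^*\|$ over feasible loads. Then $V_k=\|\mathbf p_k-\mathbf p^*\|^2$ satisfies
$$V_{k+1}\le(1-\beta_k)^2V_k+\beta_k^2D^2,$$
so $V_k\to0$. ∎

For $\beta_k=1/k$, this recursion gives $V_{k+1}\le D^2/k$. If $\mathbf x^*$ is the unique response within distance $\rho$ of $\mathbf p^*$, every round $k>1+D^2/\rho^2$ is optimal.

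### B. Multi-Time Period Case with Nonquadratic Costs

Consider two periods with loads $a+b$ and $a-b$. When their prices are nearly equal, the bill depends almost entirely on $a$. If $\phi$ is not affine, however, the sum of the two marginal costs also depends on $b$. We can therefore use $a$ to control when a schedule is chosen, and $b$ to control what it does to the price. The user keeps the two prices close by putting the larger load in the cheaper period.

**Definition 2.** A *program* with $m$ registers consists of an initial value $\mathbf y^\circ\in\mathbb R^m$, affine *tests* $h_1,\dots,h_J:\mathbb R^m\to\mathbb R$, and a *target* $\mathbf u(S)\in\mathbb R^m$ for each $S\subseteq\{1,\dots,J\}$. One register is named $w$.

**Lemma 2.** *Let Assumption 1 hold and let $T\ge2m+2$. For every program there are a single user, a strict equilibrium, and an affine map $\mathbf p\mapsto\mathbf y$ that sends flat prices to $\mathbf y^\circ$ and $\mathbf p^*$ to $\mathbf 0$. From a flat initial price, with admissible steps, each round of (3) has one of two types.*

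1. *In an **exit round**, $\mathbf x_k=\mathbf x^*$ and $\mathbf y_{k+1}=(1-\beta_k)\mathbf y_k$.*
2. *In a **program round**, $W(\mathbf x_k)\ge W(\mathbf x^*)+\Delta$ and $\mathbf y_{k+1}=(1-\beta_k)\mathbf y_k+\beta_k\mathbf u(S)$. The set $S$ of **confirmed** tests satisfies*
$$h_i(\mathbf y_k)\ge0\quad(i\in S),\qquad h_i(\mathbf y_k)\le\delta_k\quad(i\notin S).\tag{4}$$

*The round is a program round if $w_k>3/2$. It is an exit round if $w_k\le1$ and $\delta_k<1$. Here*
$$\delta_1=0,\qquad\delta_{k+1}=\max\{(1-\beta_k)\delta_k,\ C\beta_k\}.\tag{5}$$
*The constant $\Delta>0$ depends only on $g,T,m$. The constant $C\ge1$ depends only on these, on $J$, and on a bound $R$ for the absolute values of the numbers in the program.*

*Proof.* **Amplitudes.** Put $\Psi(a,b)=\phi(a+b)+\phi(a-b)$. There are $0<\underline b<\bar b<\ell$ with $\Psi(\ell,\underline b)\ne\Psi(\ell,\bar b)$. Otherwise continuity would give $\Psi(\ell,b)=2\phi(\ell)$ whenever $0<b<\ell$, and $\phi$ would be affine.

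By the intermediate value theorem, we can choose
$$\bar b=b^{(0)}>b^{(1)}>\dots>b^{(J+1)}=\underline b$$
so that consecutive values $\Psi(\ell,b^{(i)})$ are distinct. Let $Z_i$ be the mean of $\Psi(\ell,b^{(i)})$ and $\Psi(\ell,b^{(i+1)})$.

**Registers.** Group $2m+2$ periods into pairs $j=0,\dots,m$. Every other period always has load $\ell$. Let $P_j$ and $d_j$ be the sum and difference of the prices in pair $j$. For a small $\varepsilon>0$, define
$$y_j=y_j^\circ+(P_j-P_0)/\varepsilon,\qquad j=1,\dots,m.$$

A schedule will have loads $(a_j+s_jb_j,\ a_j-s_jb_j)$ in pair $j$, with signs $s_j=\pm1$. Given $\mathbf u\in\mathbb R^m$, let $(\hat u_0,\dots,\hat u_m)$ be the zero-sum vector with $\hat u_j-\hat u_0=u_j-y_j^\circ$. Suppose that, for some $Z$,
$$\Psi(a_j,b_j)=Z+\varepsilon\Lambda_Z\hat u_j\qquad(j=0,\dots,m),\tag{6}$$
where $\Lambda_Z=\Lambda\big((m+1)Z+(T-2m-2)\phi(\ell)\big)$. Summing (6) shows that the denominator in (1) is $\Lambda_Z$. The marginal cost of this schedule therefore has register value $\mathbf u$, whatever the signs.

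**Menu.** Define $\mathbf x^*$ by taking all $b_j=0$ and solving (6) with $\mathbf u=\mathbf 0$ and $Z=2\phi(\ell)$. The solutions $a_j^*$ tend to $\ell$ as $\varepsilon\to0$. Set $f(\mathbf x^*)=0$ and $\mathbf p^*=\nabla g(\mathbf x^*)$.

Choose $K$, depending only on $m,J,R$, so that $\sum_i|h_i|\le K/2-1$ on $[-R,R]^m$. For each $S$, put
$$L_S(\mathbf y)=K(3/2-w)-\sum_{i\in S}h_i(\mathbf y).$$
Let $\omega_1,\dots,\omega_m$ be the slopes of $L_S$, and let $\omega_0=-\sum_{j\ge1}\omega_j$. Set $a_j=a_j^*+\varepsilon\omega_j$.

For small $\varepsilon$, the intermediate value theorem solves (6), with $\mathbf u=\mathbf u(S)$ and $Z=Z_{|S|}$, by amplitudes
$$b_{S,j}\in\big(b^{(|S|+1)},\,b^{(|S|)}\big).$$
Add all $2^{m+1}$ sign patterns to the menu, each at cost $\varepsilon^2L_S(\mathbf y^\circ)$. If a load vector is listed more than once, keep its cheapest copy, which does not change the user's choices. All loads are positive for small $\varepsilon$. The stated updates of $\mathbf y_k$ follow from (6), and they keep $\mathbf y_k$ in $[-R,R]^m$.

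**Choices.** With the best signs, the cost plus bill of a schedule of type $S$, minus that of $\mathbf x^*$, is
$$\varepsilon^2L_S(\mathbf y)-\sum_j b_{S,j}|d_j|.\tag{7}$$
The best signs satisfy $s_jd_j\le0$. Hence the difference of the marginal costs in pair $j$ has a nonpositive product with $d_j$. In an exit round this difference is zero. If $U$ bounds its absolute value, the next value of $|d_j|$ is at most $\max\{(1-\beta_k)|d_j|,\beta_kU\}$. Taking $C\ge\max\{1,(m+1)\ell U/\varepsilon^2\}$, we obtain
$$\ell\sum_j|d_j|\le\varepsilon^2\delta_k\quad\text{in round }k.$$

Suppose type $S$ is chosen. For $i\in S$, compare (7) with type $S\setminus\{i\}$, whose amplitudes are all larger. This gives $h_i\ge0$. For $i\notin S$, comparison with $S\cup\{i\}$ gives $\varepsilon^2h_i\le\ell\sum_j|d_j|$. This proves (4).

If $w>3/2$, then $L_\emptyset<0$, so $\mathbf x^*$ is not chosen. If $w\le1$, then every $L_S\ge1$, so (7) is positive when $\delta_k<1$. It is also positive at $\mathbf p^*$, where $\mathbf y=\mathbf 0$ and all $d_j=0$. Thus the equilibrium is strict.

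**Welfare.** By strict Jensen's inequality and compactness, there is $\Delta>0$ such that every schedule with all $a_j=\ell$ and all $b_j\in[\underline b,\bar b]$ has system cost at least $g(\ell\mathbf 1)+2\Delta$. As $\varepsilon\to0$, all $a_j$ tend to $\ell$ and all user costs tend to zero. This gives the welfare gap. Every smallness requirement on $\varepsilon$ depends only on $g,T,m,J,R$. ∎

Next we encode a machine. A two-counter machine has finitely many states and two nonnegative integer counters, initially zero. Each step depends on the state and on which counters are zero, and it changes each counter by at most one. Let $H\in\{1,2,\dots,\infty\}$ be its running time. Whether $H$ is finite is undecidable [12].

We call a function *piecewise affine* if it is built from affine functions by finitely many linear combinations, maxima and minima.

**Lemma 3.** *For each machine there are $\mathbf q\in[-1,1]^4$, $\eta>0$, and a piecewise affine, positively homogeneous $G:\mathbb R^4\to\mathbb R$ that is $\frac12$-Lipschitz in the sup norm, with the following properties. Let $\sigma_{n+4}=G(\sigma_n,\dots,\sigma_{n+3})$, starting from any*
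$$(\sigma_0,\dots,\sigma_3)\in\mathcal Q:=\{\mu\mathbf q+\mathbf e:\ \tfrac12\le\mu\le1,\ \|\mathbf e\|_\infty\le\eta\}.$$

1. *For $n\le H$, at most two of $\sigma_n,\dots,\sigma_{n+3}$ are negative.*
2. *If $H<\infty$ and $n^*=3H+4$, then $\sigma_{n^*},\dots,\sigma_{n^*+3}$ are all negative. Moreover, $|\sigma_n|\ge\kappa$ for $n\le n^*+3$, where $\kappa>0$ does not depend on the starting point.*

*Proof.* Number the states from 1, with state 1 initial. Encode state $i$ and counters $n_1,n_2$ by
$$(X,Y)=(2i+2^{-n_1},\ 2^{-n_2}).$$
Encode a halted machine by $(-1,-1)$, which then repeats forever. Let $(X_1,Y_1)=(3,1),(X_2,Y_2),\dots$ encode the computation. For arbitrary $Y_{-1},X_0,Y_0\in[0,\frac12]$, consider
$$(s_0,s_1,\dots)=(Y_{-1},-1,X_0,Y_0,-1,X_1,Y_1,-1,X_2,Y_2,\dots).$$

Every term lies in one of finitely many intervals of the form $\{-1\}$, $[2i,2i+\frac12]$ or $\{2i+1\}$, with $i\ge0$. These are at least $\frac12$ apart. The term following a window of four is an affine function of the window, determined by the box of intervals containing it. Indeed, writing $+$ for nonnegative, the sign pattern $(-,+,+,-)$ calls for the next $X$, the pattern $(+,+,-,+)$ calls for the next $Y$, and all others call for $-1$. The intervals reveal the state and both zero tests, and $X\le\frac12$ calls for the initial configuration.

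Denote these boxes and affine functions by $\Omega_j$ and $A_j$. For large $K'$, the function
$$\min_j\big[A_j(\mathbf s)+K'\operatorname{dist}_\infty(\mathbf s,\Omega_j)\big]$$
equals $A_j$ on $\Omega_j$. Write each distance as a maximum of affine functions, and multiply every constant term in the expression by $-\min_i s_i$. This factor equals 1 on every window. The result $G_1$ is piecewise affine and positively homogeneous, and it generates the sequence.

Let $L\ge1$ be a Lipschitz constant for $G_1$, and put $\gamma=1/(2L)$. Then
$$G(\sigma_0,\dots,\sigma_3)=G_1(\gamma^4\sigma_0,\gamma^3\sigma_1,\gamma^2\sigma_2,\gamma\sigma_3)$$
is $\frac12$-Lipschitz and generates $\sigma_n=\mu'\gamma^ns_n$ for every $\mu'>0$.

Take $\mathbf q=(1/4,-\gamma,\gamma^2/4,\gamma^3/4)$ and $\eta=\gamma^3/20$. Every point of $\mathcal Q$ starts such a sequence, with $\mu'\ge9/20$ and $Y_{-1},X_0,Y_0\in[\frac1{10},\frac12]$. Both claims can now be read off from $(s_n)$. ∎

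We can now state the main result.

**Theorem 4.** *Fix $T\ge24$, a cost satisfying Assumption 1, and an envelope. There is $\Delta>0$ such that, for every two-counter machine, there is a single user with a finite menu and a strict equilibrium having the following properties. They hold from every flat initial price, for all admissible step sizes and every tie-breaking rule.*

1. *In every round $k\le H$, we have $W(\mathbf x_k)\ge W(\mathbf x^*)+\Delta$.*
2. *If the machine halts, then $\mathbf p_k\to\mathbf p^*$ and $\mathbf x_k=\mathbf x^*$ for all large $k$.*
3. *If the machine does not halt, the prices have no limit.*

Two comments precede the proof. First, the loss does not shrink as the machine grows. For peak pricing we may take $\underline b=0.95\ell$ in Lemma 2. For small $\varepsilon$, every round $k\le H$ then has a peak at least 1.9 times that of $\mathbf x^*$, with the same total energy.

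Second, Theorems 1 and 4 give an exact classification. Let $T\ge24$, and let $c$ be differentiable and strictly convex. For the cost $\sum_tc(z_t)$, existence of a strict equilibrium guarantees convergence if and only if $c$ is quadratic.

*Proof.* We apply Lemma 2 to a program with 11 registers. They are five data registers $v_0,\dots,v_4$, indexed modulo 5, an error bound $r$, two planar clocks, and $w$. The program repeatedly attempts to compute the sequence in Lemma 3. It restarts when the data become too small compared with $r$.

Any piecewise affine $F$ can be written as $\max_i\min_jh_{ij}$ with $h_{ij}$ affine. We include the $h_{ij}$ among the tests, and call the *guard* $F\ge0$ confirmed if, for some $i$, all $h_{ij}$ are confirmed. By (4), a confirmed guard has $F\ge0$, and an unconfirmed one has $F\le\delta_k$.

Let $\max_2$ denote the second largest of five numbers. For a constant $\tau\in(0,1)$, we use these named guards.

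| Name | Guard |
|---|---|
| BOOT | $w-7\ge0$ |
| AWAKE | $5+\tau-w\ge0$ |
| LOCK | $3-w\ge0$ |
| ALIVE | $\max_2\lvert v_i\rvert-2r\ge0$ |
| HALT | $-\max_2v_i-2r\ge0$ |

The phase of a clock is its rescaled polar angle. The slow phase $\theta$ has a large period $\Theta$ and equals 6 at the point $(1,0)$. The fast phase $\psi$ has period 50 and equals 0 there. The program reads approximations $\tilde\theta,\tilde\psi$, and it can turn a clock in either direction at approximately unit speed.

Initially $w=8$, $r=1$, all $v_i=0$, and both clocks are at $(1,0)$. If BOOT is confirmed, $w$ has target 6. If neither BOOT nor AWAKE is confirmed, it has target 5. In both cases the other registers have their initial values as targets.

All other program rounds are *awake* and follow the rules below, where $E_n=v_{n+4}-G(v_n,\dots,v_{n+3})$ for $n$ modulo 5. A register with no stated target is *held*, meaning that its target is 0.

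1. **Wait.** The slow clock turns backward if $\tilde\theta\in[2,3]$ and ALIVE is confirmed. Otherwise it turns forward.
2. **Reset.** If $\tilde\theta\in[7,\Theta)$, then $(v_0,\dots,v_3)$ has target $\mathbf q$ and the fast clock has target $(1,0)$. Otherwise the fast clock turns forward.
3. **Write.** If $\tilde\theta\in[0,5]$ and $\tilde\psi\in[10n+1,10n+4]$, then $v_{n+4}$ has target $-1$ when the guard $E_n\ge0$ is confirmed, and $+1$ when it is not.
4. **Check.** If $\tilde\theta\in[0,5]$ and $\tilde\psi\in[10n+5,10n+8]$, then $r$ has target 1 unless the guard $r-2|E_n|\ge0$ is confirmed.
5. **Stop.** The target of $w$ is 0 if LOCK is confirmed, or if $\tilde\theta\in[0,5]$ and HALT is confirmed. Otherwise it is 4.

In the Appendix we construct the clocks, choose $\Theta$ and $\tau$, and verify the three claims. ∎

**Corollary 5.** *Let $T\ge24$, let $\beta_k=1/k$, and start from a flat price. Take $g(\mathbf z)=\log_2\sum_t2^{z_t}$ or $g(\mathbf z)=\sum_tz_t^3$. Describe a user by rational costs and by real algebraic numbers $2^{x_t}$ or $x_t$, respectively. For any tie-breaking rule, convergence of (3) is undecidable, even when a strict equilibrium is supplied with the input. Among convergent instances, no computable function of the input length bounds the first round whose welfare gap is below a certain fixed $\Delta>0$.*

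*Proof.* For the envelope $1/k$, the program can be taken rational and computed from the machine. In Lemma 2, take $\ell$, the $b^{(i)}$, $K$ and $\varepsilon$ rational. Since $\phi$ is explicit, a sufficiently small $\varepsilon$ and a valid $C$ can be computed. Equations (6) have degree at most two in the unknowns, or in their base-2 exponentials, so the instance has the stated form and can be computed.

Deciding convergence would therefore decide halting. By claim 1 of Theorem 4, a computable bound on the number of rounds would bound $H$ for every halting machine, which would also decide halting. ∎

## IV. Example and Remedy

### A. Peak Pricing with Three Periods

The effect behind Lemma 2 can be checked by hand. Let $g(\mathbf z)=\log_2\sum_{t=1}^32^{z_t}$. One user has the schedule $(5,5,5)$ at cost 0, and the schedules $(9,0,6)$ and $(0,9,6)$ at cost $1/5$. The first schedule and the price $(\frac13,\frac13,\frac13)$ form a strict equilibrium.

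For a price whose entries sum to one, put $P=p_1+p_2$. The cheaper uneven schedule costs at most $6.2-1.5P$, including the bill. It is therefore preferred whenever $P>0.8$. Either uneven schedule moves $P$ toward $513/577>0.8$.

Thus, once $P>0.8$, the peak stays at 9 instead of 5 forever. The uneven schedules put less energy in the first two periods than the flat one, yet they keep the combined price of those periods above its equilibrium value.

### B. Averaging Loads

The operator can avoid these failures with the same information. Starting from a feasible $\bar{\mathbf z}_1$, let
$$\bar{\mathbf z}_{k+1}=(1-\beta_k)\bar{\mathbf z}_k+\beta_k\mathbf z_k,\qquad\mathbf p_k=\nabla g(\bar{\mathbf z}_k).$$
This is the known primal form of the generalized conditional gradient method [5]. It agrees with (3) when $g$ is quadratic.

Suppose a strict equilibrium exists, and put $V(\mathbf z)=g(\mathbf z)-g(\mathbf z^*)-\mathbf p^{*\top}(\mathbf z-\mathbf z^*)$. By (2), convexity, and uniform continuity of $\nabla g$ on compact sets,
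$$V(\bar{\mathbf z}_{k+1})\le(1-\beta_k)V(\bar{\mathbf z}_k)+o(\beta_k).$$
For admissible steps, every limit point of $\bar{\mathbf z}_k$ therefore minimizes $V$, and $\mathbf p_k\to\mathbf p^*$. In particular, this rule solves every instance in Theorem 4.

## V. Conclusion

For users with finite menus and a strict equilibrium, the convergence guarantee for quadratic costs extends to none of the costs in Assumption 1 once $T\ge24$. Neither tie-breaking nor the choice of admissible step sizes repairs it. Averaging the loads before taking the marginal cost does.

The menus in Theorem 4 are very large and satisfy the exact identities (6). We do not claim that they are typical, that the simulation survives perturbation of the menu, or that 24 periods is the minimum. Their responses are decreasing but not strictly decreasing, so the result does not address the conjecture in [1] on strictly decreasing responses. It remains to determine which appliance models exclude the effect in Lemma 2.

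## Appendix: Proof of Theorem 4

The *duration* of a set of rounds is the sum of their step sizes. From (5), for $k\ge k_0$,
$$\delta_k\le C\max\Big\{\bar\beta_{k_0},\ \prod_{i=k_0}^{k-1}(1-\beta_i)\Big\}.\tag{8}$$
In particular, $\delta_k\to0$.

### A. Clocks and Constants

Put $\nu=10^{-3}$, and choose an integer $\Theta\ge10$ with $4e^{-(\Theta-8)/2}\le\min\{\eta,\nu\}$.

We add tests comparing each clock coordinate with a grid of mesh $\chi$ in $[-2,2]$. By (4), they give a reading $\tilde{\boldsymbol\xi}$ of the position $\boldsymbol\xi$, with error at most $\chi+\delta_k$ in each coordinate. To turn a clock of period $\Pi$, we use as target a close rational approximation of
$$\tilde{\boldsymbol\xi}/\|\tilde{\boldsymbol\xi}\|\pm(2\pi/\Pi)\tilde{\boldsymbol\xi}^{\perp},$$
where $\perp$ denotes a quarter turn. If $\|\tilde{\boldsymbol\xi}\|\notin[\frac12,\frac32]$, we first replace the reading by $(1,0)$. All clock targets have norm at most 2.

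On the annulus $0.9\le\|\boldsymbol\xi\|\le1.1$, a turn changes the radius by $\beta_k(1-\|\boldsymbol\xi\|+o(1))$ and the phase by $\beta_k(\pm1+o(1))$. The errors vanish uniformly with $\chi$, $\delta_k$, $\beta_k$ and the rounding error. We can therefore fix the mesh, the rounding, and $0<\zeta_0\le\nu/(10\Theta)$ so that the following hold on the annulus whenever $\beta_k,\delta_k\le\zeta_0$:

- The phase is read with error at most $\nu$.
- A turn preserves the annulus and changes the phase by $\pm\beta_k$, with error at most $\nu\beta_k$.

The program is now fixed except for $\tau\in(0,1)$, so $C$ can be fixed independently of $\tau$. Choose $k_0\ge2$ with $C\bar\beta_{k_0}\le\zeta_0$, and then choose
$$0<\tau\le\frac{\zeta_0}{C}\prod_{i=2}^{k_0-1}(1-\bar\beta_i).$$

### B. Start-Up

Since $\delta_1=0$, BOOT is confirmed in round 1, and $w_2\ge6$. Up to the first awake round $k_a$, we have
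$$w_k-5\ge\prod_{i=2}^{k-1}(1-\beta_i).$$
An awake round does occur. Otherwise $w_k\to5$ and $\delta_k\to0$, which would force AWAKE to be confirmed.

Since $w_{k_a}\le5+\tau$, the choice of $\tau$ gives $k_a\ge k_0$ and $\prod_{i=k_0}^{k_a-1}(1-\beta_i)\le\zeta_0/C$. By (8),
$$\beta_k,\delta_k\le\zeta_0\qquad\text{for all }k\ge k_a.$$

BOOT is never confirmed again. Define the weight of awake rounds by $\mu_{k_a}=0$ and $\mu_{k+1}=(1-\beta_k)\mu_k+\beta_k\mathbf 1[k\text{ is awake}]$. Up to the first round with $\mu_k>\zeta_0$, induction gives
$$5-5\mu_k\le w_k\le5+\tau-\mu_k,$$
and the slow clock is within $3\mu_k$ of $(1,0)$. Such a round exists. Otherwise $\limsup w_k\le5$ would make all late rounds awake, and $\mu_k$ would tend to 1.

In that round $\mu_k\le2\zeta_0$. Hence $4\le w_k<5+\tau-\zeta_0$, and the slow clock is in the annulus with phase within $\nu$ of 6. Awake and exit rounds give $w$ a target of at most 4, so every later program round is awake. Also $r>0$ in every round, because $r_2=1$, its targets are nonnegative, and $\beta_k<1$ for $k\ge2$.

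Suppose $w_k\le2$ in some round. Then LOCK is confirmed in every later program round, so $w$ has target 0 forever. By Lemma 2, all late rounds are exit rounds. Thus
$$w_k\le2\text{ for some }k\ \Longrightarrow\ \mathbf x_k=\mathbf x^*\text{ eventually, and }\mathbf p_k\to\mathbf p^*.\tag{9}$$
It remains to study the rounds before this event. All of them are program rounds.

### C. One Trial

The slow clock moves backward only within $\nu$ of $[2,3]$. Before each passage through phase 0, it therefore spends a duration of at least $(\Theta-8)/2$ in consecutive reset rounds. These bring $(v_0,\dots,v_3)$ within $\eta$ of $\mathbf q$, and the fast clock within $\nu$ of $(1,0)$.

Crossing the phases $[-\nu,\nu]$ takes a duration of at most $3\nu$. Meanwhile the fast clock stays within $13\nu$ of $(1,0)$, so its phase stays within $0.2$ of 0 and no write or check occurs. The target of $(v_0,\dots,v_3)$ is $\mathbf q$ or $\mathbf 0$, so this vector stays in $\mathcal Q$. Three of its entries are positive, and HALT is not confirmed.

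A *trial* consists of the subsequent rounds with slow phase in $(\nu,5+\nu]$. Let $(\sigma_n)$ be the sequence of Lemma 3 started from $(v_0,\dots,v_3)$ at the beginning of the trial. Let $\Gamma$ be the product of the factors $1-\beta_k$ since then. Let $\zeta\le\zeta_0$ be the supremum of $\beta_k$ and $\delta_k$ from that round onward.

The fast clock turns forward throughout the trial. *Slot* $n$ consists of the rounds in which its unwrapped phase lies in $[10n,10n+10)$, with any initial negative phases assigned to slot 0. We claim that, throughout slot $n$,
$$|v_j-\Gamma\sigma_j|\le r\qquad(j=n,\dots,n+3).\tag{10}$$
This holds at the beginning of the trial. It persists within a slot because these four registers are held, while $r$ is held or raised. We must show that it passes to the next slot.

*Writing.* All $|v_j|\le1$, so $|E_n|\le3/2$. By homogeneity, a write replaces $E_n$ by $(1-\beta_k)E_n\pm\beta_k$. The sign is negative if $E_n>\zeta$ and positive if $E_n<0$. The interval $[-\zeta,2\zeta]$ is therefore invariant under writes and holds. From outside it, a write moves $E_n$ toward it by at least $\beta_k$ without jumping over it. The write window contains consecutive writes of duration more than 2, so afterward $|E_n|\le2\zeta$.

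*Checking.* While $r-2|E_n|$ is negative, each check increases it by at least $\beta_k$. It starts at no less than $-4\zeta$, so it becomes nonnegative within the check window and stays so until the next slot begins. At that point, the Lipschitz bound on $G$ gives
$$|v_{n+4}-\Gamma\sigma_{n+4}|\le|E_n|+r/2\le r.$$

While the slow phase crosses $[5-\nu,5+\nu]$, some writes or checks may be replaced by holds. This lasts a duration of at most $3\nu$, whereas the windows are separated by phase gaps of at least 1. Hence only the last window of the trial can be incomplete, and no other window or slot follows an incomplete one. This proves (10).

Finally, $r$ is raised only after a completed write, and only when $r\le2|E_n|+\delta_k\le5\zeta$. Therefore
$$r\le6\zeta\quad\text{immediately after any round that raises }r.\tag{11}$$

### D. The Three Claims

*Claim 1.* Suppose HALT is confirmed in slot $n$. Then at least three of the four registers in (10) are at most $-2r$. Since $r>0$, three of $\sigma_n,\dots,\sigma_{n+3}$ are negative, and Lemma 3 gives $n>H$. A round $k$ in slot $n$ has $k>n$.

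By induction, $w_k\ge4$ for all $k\le H$, since neither condition in the Stop rule can apply in these rounds. They are all program rounds, and Lemma 2 gives the welfare gap.

*Every trial ends if $w$ stays above 2.* An endless trial would have infinitely many slots. Throughout it, $r\ge\Gamma r_0$, where $r_0>0$ is the value at its beginning. Since $G$ is $\frac12$-Lipschitz and $G(\mathbf 0)=0$, we have $\sigma_n\to0$. Hence (10) eventually gives $|v_j|<2r$ for four registers in every round. ALIVE is then never confirmed again, so the slow clock moves forward and ends the trial. This is a contradiction.

*Claim 3.* If $H=\infty$, then $w_k\ge4$ forever. Every trial ends, so the slow clock completes infinitely many revolutions in the annulus. Its position is an affine function of the price, so the prices have no limit.

*Claim 2.* Let $H<\infty$. By (9), it suffices to rule out that $w_k>2$ forever. In that case there are infinitely many trials, and their values of $\zeta$ tend to zero. Since $r$ decays whenever it is not raised, (11) gives $r_k\to0$.

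The slots $0,\dots,n^*$ of a trial have total duration at most $11(n^*+1)$. During them, $\Gamma\ge\Gamma_0:=e^{-22(n^*+1)}$. Choose a trial so late that $3r_k+\delta_k<\Gamma_0\kappa$ throughout it.

By (10) and Lemma 3, four registers have absolute value above $2r+\delta_k$ in each round of these slots. Thus ALIVE is confirmed, the slow phase cannot pass $2.5$, and the trial lasts through slot $n^*$.

In slot $n^*$ those four registers are negative, so HALT is confirmed throughout the slot. The target of $w$ is then 0 for a duration of at least 9. This gives $w\le6e^{-9}<2$, a contradiction. ∎
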